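# Unreachable Samples Speed Up AO-RRT with Steering: Convergence Rates for Shortest Paths in State-Cost Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what AO-RRT gains from samples whose cost is too low for any path to achieve. For Euclidean shortest paths in $\mathbb R^d$, such samples let one nearest-neighbor query imitate the parent selection of RRT\*. With straight-line steering, in every polyhedral free space with Lipschitz boundary and a convex goal region, the expected number of iterations to reach suboptimality $\epsilon$ is shown to be $\Theta(\epsilon^{-(d+1)})$, for any fixed cost weight. Discarding samples below the straight-line cost raises this to at least $\epsilon^{-3(d+1)/2}$, up to logarithms. With no obstacles and a ball as goal, sampling negative costs lowers it to $O(\epsilon^{-(d+1)/2})$. With random controls and uniform durations in place of steering, the polyhedral bound is $O(\epsilon^{-(d+2)})$, which is tight for $d\ge4$.

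## I. Introduction

Hauser and Zhou [1] obtain an asymptotically optimal planner, AO-RRT, by growing an RRT on pairs $(x,c)$ of a state and its cost-to-come. Their first figure shows the geometry for path length. With the start at the origin, every reachable pair lies in the cone $c\ge|x|$. Samples, however, are drawn from a box, and a constant fraction of them fall below the cone. Are these samples wasted?

This paper shows that, under steering, they set the speed of convergence. For a suitable $c$ *below* the achievable cost, the node nearest to $(x,c)$ is almost the cheapest parent for $x$. The error is quadratic in the error in $c$, so a random $c$ succeeds often.

This leads to the following exponents $p$, where about $\epsilon^{-p}$ iterations are needed for suboptimality $\epsilon$. The problem classes are defined in Section III-A, and constants depend on the problem.

| Extension | Costs sampled | Problems | Exponent $p$ |
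|---|---|---|---|
| steering | $c\ge\lvert x\rvert$ | all polyhedral | between $\frac{3d+3}2$ and $\frac{3d+4}2$ |
| steering | $c\ge0$ | all polyhedral | exactly $d+1$ |
| steering | $c\ge0$ | all smooth | at most $d+1$ |
| steering | $c\ge-b$ | no obstacles, ball goal | at most $\frac{d+1}2$ |
| random controls, uniform durations | $c\ge0$ | all polyhedral | at most $d+2$, exact for $d\ge4$ |

The matching lower bounds come from the apex of the cone: the first edge of the path already accounts for the order of the error.

## II. Background and Related Work

Hauser and Zhou [1] derive the running time $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ with EST as the subroutine, assuming expansiveness and well-behavedness. They give no rate for AO-RRT, which they run with random controls and, on their planar problems, with steering.

The closest analysis is that of Kleinbort et al. [2], extended to terminal costs by Zhong et al. [3]. For random controls, they bound the probability of failing to approximate a robust reference path in $n$ iterations by $ae^{-bn}$, with constants depending on the path and on $\epsilon$. Their proofs follow a chain of balls of radius $O(\epsilon)$. For a polygonal reference with a fixed number of links, each step needs a sample in a $(d+1)$-dimensional ball and a displacement in a $d$-dimensional one. This gives order $\epsilon^{-(2d+1)}$, which is reduced here to $\epsilon^{-(d+2)}$. Those papers do not analyze steering, and I know of no earlier matching upper and lower rates for AO-RRT.

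Finite-sample guarantees are known for deterministic roadmaps [4], [5] and for a deterministic forward search [6]. Tsao et al. [5] use $O((\delta\epsilon)^{-d})$ samples to approximate the best path of clearance $\delta$. This is $O(\epsilon^{-2d})$ when $\delta$ is of order $\epsilon$. Their bound is uniform over problems, whereas the bounds here are not.

Informed RRT\* [7] benefits from discarding *states* that cannot improve the solution. AORRTC [8] also draws its cost samples above an admissible estimate of the cost-to-come. Section III-E studies that cost restriction within AO-RRT. AORRTC has a different neighbor rule and adds resampling and shortcutting, so the result does not apply to it.

Several proof ideas have precedents. Taking a direction from the nearest point of a set is the proximal aiming of nonsmooth control [9]. Karaman and Frazzoli [10] prove that RRT is suboptimal by studying the branches at the root. Geometrically spaced waypoints appear in Papadimitriou's shortest-path scheme [11]. The exponential weighting of paths in Section III-E is standard in first-passage percolation.

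## III. Theoretical Formulation

This section defines the planner, relates nearest neighbors to cheapest parents, and derives the rates.

### A. Terminology

**Definition 1.** A *problem* consists of a box $X\subset\mathbb R^d$ with $d\ge2$, a compact free space $F\subseteq X$, the start $0\in\operatorname{int}F$, and a compact convex goal $G\subset\operatorname{int}F$ with nonempty interior and $0\notin G$. Cost is path length, and the optimum $C^*$ is assumed finite.

- The problem is *polyhedral* if $F$ is a finite union of convex polytopes and each tangent cone $K$ of $F$ satisfies $K+U\subseteq K$ for some open ball $U$. The cone condition holds whenever $F$ is locally the epigraph of a Lipschitz function.
- It is *smooth* if $F=\{\phi\ge0\}$, where $\phi$ is $C^2$ and $\nabla\phi\ne0$ wherever $\phi=0$.

Two states *see* each other if the segment between them lies in $F$. State-cost space has the norm $\|(x,c)\|=(|x|^2+wc^2)^{1/2}$ and the associated inner product, where $w>0$ is the cost weight. A node is written $z=(x_z,c_z)$, and always $c_z\ge|x_z|$.

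As in the implementation in [1], one tree is kept and pruned. As in [2], the initial cost bound is finite.

**Algorithm 1 (AO-RRT).** Start with the root $(0,0)$ and a bound $\bar c=\bar c_0>C^*$. Repeat:

1. Draw $q=(x,c)$ uniformly from $\{x\in X,\ g(x)\le c\le\bar c\}$.
2. Find the node $z$ nearest to $q$, and choose a displacement $v$.
3. If $x_z$ sees $x_z+v$ and $c_z+|v|\le\bar c$, add the child $(x_z+v,\,c_z+|v|)$.
4. If a child was added with state in $G$, lower $\bar c$ to its cost and delete all costlier nodes.

**Definition 2.** The *floor* $g$ is *standard* if $g=0$, *informed* if $g(x)=|x|$, and *negative* if $g=-b<0$. Given a range $\eta>0$, there are two extension rules.

- *Steering* takes $v=x-x_z$, shortened to length $\eta$ if necessary. For steering, set $\alpha=0$.
- *Control sampling of order* $\alpha\in(0,d)$ draws $v$ independently, with $|v|\le\eta$. Its density is at most a constant times $|v|^{\alpha-d}$, and at least a constant times this for $|v|\le\eta/2$.

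A control uniform in the unit ball, held for a time with density proportional to $t^{\alpha-1}$ on $[0,\eta]$, gives a density proportional to $|v|^{\alpha-d}-\eta^{\alpha-d}$. Uniform durations therefore give $\alpha=1$.

Let $T(\epsilon)$ be the first iteration with a solution of cost at most $C^*+\epsilon$. Throughout, $\epsilon$ is small and $|A|$ is the volume of a set $A$. Constants, including $C$ and those implicit in $O$, $\lesssim$ and $\asymp$, may depend on the problem and the planner's parameters. Since $C^*\le\bar c\le\bar c_0$, the conditional density of $q$ on its domain always lies between two positive constants.

### B. Nearest neighbors as cheapest parents

Put $\kappa=\sqrt{1+1/w}$ and $M=1+\sqrt w\,(2+1/w)$.

Take a node $z$, a state $x$ at distance $t$ from $x_z$, and $\lambda>0$. Define the *window*
$$[c^-,c^-+\lambda],\qquad c^-=\max\{g(x),\ c_z-t/w-\lambda\}.$$
The window is *clipped* if $g(x)$ is the strictly larger term.

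**Lemma 1.** Let $t,\lambda\le h$, let $c$ lie in the window, and let $z'$ be the node nearest to $q=(x,c)$. Then $|x-x_{z'}|\le Mh$, and
$$c_{z'}+|x-x_{z'}|\le
\begin{cases}
c_z+t+\dfrac{w\lambda^2}{2(t+\lambda)}&\text{if the window is not clipped,}\\[2mm]
|x|+(1+\kappa M)h&\text{if it is clipped.}
\end{cases}$$

*Proof.* Since $g(x)\le|x|\le c_z+t$, we have $|c-c_z|\le(2+1/w)h$. Thus $\|q-z'\|\le\|q-z\|\le Mh$. By Cauchy–Schwarz,
$$c_{z'}+|x-x_{z'}|\le c+\kappa\|q-z'\|\le c+\kappa\|q-z\|.\tag{1}$$
In the clipped case $c\le|x|+h$, and the claim follows. Otherwise write $c_z-c=t/w+\mu$ with $0\le\mu\le\lambda$. Expanding both sides verifies that
$$\kappa^2\|q-z\|^2=(t+c_z-c)^2+w\mu^2.\tag{2}$$
As $t+c_z-c\ge t+\mu$, the right side of (1) is at most $c_z+t+w\mu^2/(2(t+\mu))$. This is increasing in $\mu$. ∎

Equations (1) and (2) also give the identity
$$\min_{c\in\mathbb R}\big[c+\kappa\operatorname{dist}((x,c),\text{tree})\big]=\min_z\big[c_z+|x-x_z|\big].$$
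The right side is the objective of RRT\*'s parent selection. The minimizing $c$ lies $\kappa^2t$ below that value, where $t$ is the distance to the best parent.

The next definition chains such steps together.

**Definition 3.** A *corridor* consists of nonempty compact sets $A_0,\dots,A_m\subseteq F$ and numbers $0<\lambda_i\le h_i$ for $1\le i\le m$, with $h_0=0$. For each $i\ge1$ it satisfies:

1. Every point of $A_{i-1}$ is within $h_i$ of every point of $A_i$.
2. $R_i:=M(h_{i-1}+h_i)\le\eta/2$, and each point of $A_i$ sees all points of $F$ within distance $R_i$.

A *transversal* is a polygonal path $y_0\cdots y_m$ with $y_i\in A_i$. Every transversal lies in $F$. The *loss* of the corridor is
$$\Delta=\frac w2\sum_{i=1}^m\frac{\lambda_i^2}{\lambda_i+\operatorname{dist}(A_{i-1},A_i)}+(1+\kappa M)h_*.$$
For the informed floor, $h_*=\max_i h_i$. For a constant floor $g$, the maximum is taken only over those $i$ with
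$$\operatorname{dist}(0,A_{i-1})-g<(1+1/w)h_i,\tag{3}$$
and is zero if there are none.

**Lemma 2.** Suppose the tree has a node $z_0$ with state in $A_0$. Let $B$ be $c_{z_0}+\Delta$ plus the greatest length of a transversal. Wait until either $\bar c<B$, or some transversal $\pi$ ends at the state of a node of cost at most $c_{z_0}+\operatorname{length}(\pi)+\Delta$.

Conditionally on the past, the wait has mean $O(S)$ and exceeds $jCS$ with probability at most $2^{-j}$. Here
$$S=\sum_{i=1}^m\frac1{\lambda_i|A_i|}\qquad\text{or}\qquad S=\sum_{i\text{ odd}}\frac{R_{i+1}^{\,d-\alpha}}{\lambda_i|A_i||A_{i+1}|},$$
for steering or for control sampling with $m$ even, respectively.

*Proof.* We maintain points $y_0,\dots,y_{i-1}$ and a node $z$ with state $y_{i-1}$. Its cost is at most $c_{z_0}$, plus the length of $y_0\cdots y_{i-1}$, plus $\Delta$ with its sum stopped at $i-1$. This node is not deleted while $\bar c\ge B$.

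Suppose the sample has state $x=y_i\in A_i$ and cost in the window for $z,x,\lambda_i$. By Lemma 1, $c_{z'}+|x-x_{z'}|$ satisfies the maintained bound at index $i$. For a clipped window this uses two facts. First, $|y_i|\le c_{z_0}+\operatorname{length}(y_0\cdots y_i)$. Second, clipping at a constant floor implies (3).

The window lies in $[g(x),B]$, so such a sample has probability $\gtrsim\lambda_i|A_i|$. Under steering, condition 2 ensures that a node is added at $y_i$.

Under control sampling, all of $A_{i+1}$ is within $R_{i+1}$ of $x_{z'}$. The extension therefore ends at some $y_{i+1}\in A_{i+1}$ with probability $\gtrsim R_{i+1}^{\alpha-d}|A_{i+1}|$. It is collision-free, and the triangle inequality gives the bound at index $i+1$.

Adding the mean waiting times gives $O(S)$. The tail bound follows from Markov's inequality and restarting at $z_0$. ∎

### C. Convergence rate with the standard floor

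For a unit vector $e$, call $c-\langle e,x\rangle$ the *$e$-slack* of $(x,c)$. Along a path from the root, slack is nonnegative and nondecreasing.

**Lemma 3.** A polyhedral problem has a polygonal shortest path. There are also a radius $r_0\in(0,1]$ with $B(0,r_0)\subset F\setminus G$, and a finite set $\mathcal D$ of unit vectors, with the following property. Every solution of cost at most $C^*+\epsilon$ has $e$-slack at most $\epsilon$ on its initial arc of length $r_0$, for some $e\in\mathcal D$.

*Proof.* Take a closed cube $Q\subset F\setminus G$ centered at $0$, and $r_0\le1$ with $B(0,r_0)\subset Q$. Write $F$ as the union of $Q$ and finitely many convex polytopes that avoid $\operatorname{int}Q$. Call all of these sets cells.

For a sequence $\sigma=(P_1=Q,\dots,P_k)$ of distinct cells, let $V_\sigma(x)$ be the least length of a polygon $x\,a_1\cdots a_k$ with $a_i\in P_i\cap P_{i+1}$ for $i<k$ and $a_k\in P_k\cap G$. Discard sequences that admit no such polygon. Any path from $x\in Q$ to $G$ shortens to such a polygon, by repeatedly moving straight to its last point in the current cell. Hence the cost-to-go on $Q$ is $V=\min_\sigma V_\sigma$, and a polygon attains it.

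Each $V_\sigma$ is convex and 1-Lipschitz. It decreases at unit rate from $0$ in the direction $e_\sigma$ of its optimal breakpoint $a_1\ne0$. Its subgradient at $0$ is therefore $-e_\sigma$, and
$$V(x)\ge C^*-\max_\sigma\langle e_\sigma,x\rangle.$$
At the point $x$ of arc length $r_0$, the solution satisfies $r_0+V(x)\le C^*+\epsilon$. So its $e_\sigma$-slack there is at most $\epsilon$ for some $\sigma$, and the same holds earlier on the path. ∎

**Theorem 1.** With the standard floor, $E[T(\epsilon)]=O(\epsilon^{-(d+1+\alpha)})$ on every polyhedral problem. Under steering, $E[T(\epsilon)]=O(\epsilon^{-(d+1)})$ also holds on every smooth problem.

*Proof.* By Lemma 2 and a rescaling of $\epsilon$, it suffices to build a corridor from $A_0=\{0\}$ into $G$ with transversals of length at most $C^*+O(\epsilon)$, loss $O(\epsilon)$, and $S=O(\epsilon^{-(d+1+\alpha)})$.

*Polyhedral case: segments.* Subdivide a polygonal shortest path so that each open segment either lies in or misses each of the hyperplanes defining $F$. Consider one segment $p(s)=y+se$, $0\le s\le L$, and put $r(s)=\min(s,L-s)$.

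For some $a>0$, the hyperplanes that miss it are farther than $a\,r(s)$ from $p(s)$. Within that distance, $F$ coincides with $p(s)+K$ for a fixed cone $K=K+\mathbb Re$. Choose a closed ball $U\subset B(0,1)$ with $K+U\subseteq K$.

Fix a small $\delta>0$. Let the positions $s_i$ increase geometrically from $\epsilon$ to $L/2$, with a ratio in $[1+\delta,1+2\delta]$, and continue symmetrically to $L-\epsilon$. With $r_i=r(s_i)$ and $\beta=(d-1)/(2d-1)<1/2$, set
$$\lambda_i=\delta^2\epsilon\,(r_i/\epsilon)^\beta,\qquad h_i=3\delta r_i,$$
$$A_i=\{p(s)+\lambda_iu:\ |s-s_i|\le\delta r_i/8,\ u\in U\}.$$
Then $|A_i|\gtrsim r_i\lambda_i^{d-1}$. A step from $A_{i-1}$ to $A_i$ has length at most $h_i$, advances at least $\delta r_i/2$ along $e$, and moves $O(\lambda_i)$ sideways.

The segment from a point of $A_i$ to a point of $p(s_i)+K$ stays in $p(s_i)+K$. So if $(7M+1)\delta<a$, each point of $A_i$ sees all of $F$ within distance $7M\delta r_i\ge R_i$. For small $\delta$ we also have $R_i\le\eta/2$.

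The excess length along this segment, and its contribution to the sum in $\Delta$, are both
$$\lesssim\sum_i\lambda_i^2/r_i\lesssim\epsilon\sum_i(\epsilon/r_i)^{1-2\beta}\lesssim\epsilon.$$
A shortest path does not return to $0$, so $|p(s)|\gtrsim r(s)$ with a constant independent of $\delta$. For small $\delta$, no step between these sets satisfies (3).

The terms of $S$ under the two extension rules are, up to constants, at most
$$r_i^{-1}\lambda_i^{-d}\lesssim\epsilon^{-(d+1)}\frac{\epsilon}{r_i},\qquad
r_i^{d-\alpha-2}\lambda_i^{1-2d}\asymp\epsilon^{-(d+1+\alpha)}\Big(\frac\epsilon{r_i}\Big)^{1+\alpha}.$$
Both sum geometrically to the required order.

*Polyhedral case: vertices.* The two sets adjacent to a vertex $y$ have the form $y+\epsilon A^-$ and $y+\epsilon A^+$, with $A^\pm$ independent of $\epsilon$. The tangent cone at $y$ has connected interior, since each interior point is joined within the interior to a fixed point of the ball in Definition 1.

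Join interior points of $A^-$ and $A^+$ by an arc in the cone's interior. Along it, place balls of a small fixed radius $\zeta$, with consecutive centers at most $\zeta$ apart. Let the first two be equal and contained in $A^-$, and let the last be contained in $A^+$.

Scale these balls by $\epsilon$, translate them by $y$, and insert them into the corridor with $\lambda=\zeta\epsilon$. Use $h=3\delta\epsilon$ for the first and $h=3\zeta\epsilon$ for the rest. Condition 2 holds for the first two because they lie in $y+\epsilon A^-$. It holds for the rest by the clearance of the arc.

At the start, begin the arc at $0$. At the final vertex, end with a ball inside $G-y$, noting that $y+\epsilon(G-y)\subseteq G$. Repeat the last ball if needed to make $m$ even. These $O(1)$ extra steps add $O(\epsilon)$ to length and loss, and $O(\epsilon^{-(d+1+\alpha)})$ to $S$.

*Smooth case.* Let $\gamma$ be a unit-speed shortest path. Nearby points of $F$ are joined in $F$ by paths of length comparable to their distance, so minimality gives $|\gamma(s)-\gamma(s')|\gtrsim|s-s'|$. The shifted path $p=\gamma+H\epsilon\nabla\phi(\gamma)$ keeps this property and has length at most $C^*+O(\epsilon)$.

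On $F$ we have $\phi+|\nabla\phi|^2\gtrsim1$. For a large constant $H$, Taylor's theorem therefore gives $\phi\ge\epsilon$ on the $\epsilon$-neighborhood of $p$. Moreover,
$$\phi((1-\theta)y+\theta x)\ge(1-\theta)\phi(y)+\theta\phi(x)-C\theta|x-y|^2\qquad(0\le\theta\le1).$$
Each point of that neighborhood thus sees all of $F$ within a distance $\gtrsim\sqrt\epsilon$.

Set $s_0=\epsilon$ and $s_{j+1}=s_j+\delta\min(s_j,\sqrt\epsilon)$. For $i\ge1$ with $s_{2i+1}\le C^*$, let $A_i$ be the $\epsilon$-neighborhood of $p([s_{2i},s_{2i+1}])$, and put $t_i=s_{2i+1}-s_{2i}$. Finish with a ball $A_m\subset G$ of radius $\asymp\epsilon$ within $O(\epsilon)$ of $\gamma(C^*)$, and put $t_m=t_{m-1}$. Take $\lambda_i=\epsilon$ and $h_i=C(t_i+\epsilon)$, with $C$ independent of $\delta$.

For small $\delta$ this is a corridor, and (3) holds only when $s_{2i}=O(\epsilon)$. For $1\le i<m$ we have $|A_i|\gtrsim t_i\epsilon^{d-1}$ and $\epsilon+\operatorname{dist}(A_{i-1},A_i)\gtrsim t_i$. Since $\sum1/t_i=O(1/\epsilon)$, the loss is $O(\epsilon)$ and $S=O(\epsilon^{-(d+1)})$.

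It remains to bound a transversal. Write its inner vertices as $p_i+\xi_i$, with $p_i$ on the $i$th arc of $p$ and $|\xi_i|\le\epsilon$. Replacing each $\xi_i$ by $-\xi_i$ gives a second transversal. Apply
$$|u+v|+|u-v|\le2|u|+\min\{|v|^2/|u|,\ 2|v|\}$$
to each link. The two lengths sum to at most $2C^*+O(\epsilon)$. The second transversal is a solution, so its length is at least $C^*$. The first therefore has length at most $C^*+O(\epsilon)$. ∎

### D. A matching lower bound

**Theorem 2.** Consider any polyhedral problem with the standard floor, under steering or under control sampling with $\alpha<(d-1)/2$. Then
$$P(T(\epsilon)\le n)\lesssim\big(\epsilon\,n^{1/(d+1+\alpha)}\big)^\theta,$$
where $\theta=(d-1)/2$ for steering and $\theta=\alpha$ otherwise. Consequently $E[T(\epsilon)]=\Theta(\epsilon^{-(d+1+\alpha)})$.

*Proof.* Let $Z_k$ be the greatest norm of a point of $X\times[0,\bar c_0]$ whose nearest node after $k$ iterations is the root.

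For small $r$, consider the $2d$ balls of radius $r/(2\sqrt d)$ centered at distance $r$ from $0$ on the coordinate axes. With probability $\gtrsim r^{d+1}$, a sample has its state in a given ball and its cost in $[0,r]$. Its nearest node is no farther from it than the root, and so has norm $O(r)$. The extension then ends in that ball with probability $\gtrsim r^\alpha$. The new node has norm $O(r)$ and cost at least $r/2$, and is never deleted.

Suppose every ball has such a node. For any $q=(x,c)$ with $c\ge0$, one of these nodes $z$ satisfies
$$\langle q,z\rangle\ge\frac{r|x|}{2\sqrt d}+\frac{wrc}2\gtrsim r\|q\|.$$
If the root is nearest to $q$, then $2\langle q,z\rangle\le\|z\|^2$, so $\|q\|\lesssim r$. Hence $P(Z_k>Cr)\le2d\exp(-kr^{d+1+\alpha}/C)$. Since $Z_k$ is bounded, for each $p>0$,
$$E[Z_k^p]\lesssim(k+1)^{-p/(d+1+\alpha)}.\tag{4}$$

By Lemma 3, the first displacement of an $\epsilon$-optimal path lies in
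$$W=\bigcup_{e\in\mathcal D}\{y:\ |y|-\langle e,y\rangle\le C\epsilon\}.$$
Under steering, the state sample that produced it is a bounded positive multiple of it, so it too lies in $W$ after enlarging $C$. The component $y_\perp$ orthogonal to $e$ obeys
$$|y_\perp|^2\le2|y|\,(|y|-\langle e,y\rangle).\tag{5}$$
Thus $|W\cap B(0,r)|\lesssim\min\{r^d,\ r(\epsilon r)^{(d-1)/2}\}$.

Under steering, iteration $k+1$ creates such an edge at the root with probability $\lesssim\epsilon^{(d-1)/2}E[Z_k^{(d+3)/2}]$. By (4), the sum over $k<n$ is $\lesssim\epsilon^{(d-1)/2}n^{(d-1)/(2d+2)}$.

Under control sampling, (4) shows that the root is selected $O(n^{\alpha/(d+1+\alpha)})$ times in expectation. Each time, summing over dyadic shells gives
$$P(v\in W)\lesssim\sum_{r=2^j\le2\eta}r^\alpha\min\{1,(\epsilon/r)^{(d-1)/2}\}\lesssim\epsilon^\alpha.$$
A union bound proves the inequality in both cases. Taking $n$ to be a small multiple of $\epsilon^{-(d+1+\alpha)}$ gives the lower bound on the mean, and Theorem 1 gives the upper bound. ∎

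At $\alpha=(d-1)/2$ the last sum gains a logarithm. For uniform durations in three dimensions, the order $\epsilon^{-5}$ is therefore tight up to logarithmic factors.

### E. Convergence rate with the informed floor

The informed floor excludes only pairs that no path can reach. Excluded samples are not counted as iterations.

**Theorem 3.** Consider any polyhedral problem with steering and the informed floor. With probability tending to 1 as $\epsilon\to0$,
$$T(\epsilon)\ge\epsilon^{-3(d+1)/2}\big/\ln^{k}(1/\epsilon),$$
where $k$ depends only on $d$. Also, $E[T(\epsilon)]=O(\epsilon^{-(3d+4)/2})$.

The lower bound shows that a near-optimal path must cover a fixed distance using only very short edges, and that such edges accumulate slowly.

*Proof. Upper bound.* In the polyhedral corridor of Theorem 1, keep the balls at the vertices and the two end sets of each segment. Between the end sets, use equally spaced $s_i$ with a gap in $[\delta\epsilon,2\delta\epsilon]$. With $u_0$ the center of $U$, take
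$$A_i=\{p(s)+\delta^2\epsilon u_0+\epsilon^{3/2}u:\ |s-s_i|\le\delta\epsilon/8,\ |u|\le1\},$$
together with $h_i=3\delta\epsilon$ and $\lambda_i=\epsilon^{3/2}$.

The offsets lie in $\delta^2\epsilon U$, so condition 2 holds as before, and $h_*=O(\epsilon)$. There are $O(1/\epsilon)$ steps between the new sets. Each adds $O(\epsilon^2)$ to excess length and loss, and $O(\epsilon^{-1-3d/2})$ to $S$. The $O(1)$ other steps add $O(\epsilon)$ to length and loss and do not change the order of $S$. Lemma 2 gives the bound.

*Lower bound.* It suffices to consider the first $\epsilon^{-3(d+1)/2}$ iterations and one direction $e\in\mathcal D$. Put $\bar e=(e,1)$, $\Lambda=\ln(1/\epsilon)$ and $k_0=4d+10$. Let $\rho_0$ and $\rho_1$ be the powers of two obtained by rounding up $\epsilon\Lambda^{2k_0+1}$ and $\Lambda^{-3}$.

*Step 1: short steps are slow.* A *$\rho$-run* is a subsequence of the samples, in time order, whose consecutive members are within distance $\rho$. If its state increments are $y_j$, its *length* is $\sum|y_j|$ and its *waste* is $\sum(|y_j|-\langle e,y_j\rangle)$.

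Fix $\rho$, $D$ and a starting iteration. We claim that, except with probability $\exp(-D/4\rho)$, every $\rho$-run from there with length at least $D$ and waste at most $\epsilon$ takes
$$\gtrsim D\rho^{-(d+2)}(D/\epsilon)^{(d-1)/2}\tag{6}$$
iterations. To see this, give each step the weight
$$\exp\Big(\frac{|y|}\rho-\frac{D\,(|y|-\langle e,y\rangle)}{2\epsilon\rho}\Big)\le\exp\Big(1-\frac{D|y_\perp|^2}{4\epsilon\rho^2}\Big),$$
where the inequality uses (5). Its conditional expectation over a later sample, restricted to distance $\rho$, is at most $I=C\rho^{d+1}(\epsilon/D)^{(d-1)/2}$.

Multiply weights along each run. The runs within the next $n$ iterations have expected total weight at most $(1+I)^n$. A run of the stated kind has weight at least $\exp(D/2\rho)$. Markov's inequality with $n=\lfloor D/(4\rho I)\rfloor$ proves the claim.

Below, (6) is used for $O(\Lambda)$ pairs $(\rho,D)$, each with $D/\rho\gtrsim\Lambda^2$. With probability $1-o(1)$, it holds for all of them and all starting iterations.

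*Step 2: space ahead of a node fills quickly.* Fix $\zeta>0$. With probability $1-o(1)$, the following holds for every dyadic $\rho\in[\rho_0,\rho_1]$ and every node $u$ of slack at most $\epsilon$. Once $\Lambda^{k_0}\rho^{-(d+1)}$ iterations have passed since $u$ was created, each point
$$u+s\bar e,\qquad0\le s\le2\Lambda^3\rho,\quad c_u+s\le3r_0/4,$$
is within $\zeta\rho$ of a node.

To prove this, let $t$ be a small constant times $\zeta\rho$, and put $\lambda=t/\Lambda^4$. Apply Lemma 2 with $A_0=\{x_u\}$, $A_i=B(x_u+ite,\lambda)$, $\lambda_i=\lambda$, $h_i=2t$ and $m=\lfloor s/t\rfloor=O(\Lambda^3)$. These balls lie well inside $B(0,r_0)$, and $B<r_0\le\bar c$.

The resulting node has state in $A_m$ and cost at most $c_u+mt+O(t)$. Its slack is nonnegative, so its cost is at least $c_u+mt-\epsilon-\lambda$. It is thus within $O(t)\le\zeta\rho$ of $u+s\bar e$. Since $S\lesssim\Lambda^{4d+7}\rho^{-(d+1)}$, the failure probability is $\exp(-\Omega(\Lambda^3))$. Take a union bound over $u$, $\rho$ and $m$.

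*Step 3: a distant sample needs empty space ahead.* Fix a solution in the tree whose slack is at most $\epsilon$ on its initial arc of length $r_0$. If $u,z$ lie on this arc and $s=c_z-c_u\ge0$, then $|x_z-x_u|\le s$ and $\langle e,x_z-x_u\rangle\ge s-\epsilon$. Hence
$$\|z-u-s\bar e\|\le\sqrt{2s\epsilon}.\tag{7}$$

The *radius* of an edge leaving $z$ is $R=\|q-z\|$, where $q$ is the sample that created it. An edge is no longer than its radius.

Consider an edge of the solution with $c_z\le r_0/2$ and $R\ge\rho\ge\rho_0$, and write $q-z=(y,\gamma)$. The part of the edge in the initial arc is parallel to $y$ and has length $\gtrsim|y|$. So $|y|-\langle e,y\rangle=O(\epsilon)$.

The informed floor gives $q$ nonnegative slack, so $\gamma\ge\langle e,y\rangle-\epsilon$. Therefore
$$\langle q-z,\bar e\rangle\ge|y|+w|\gamma|-O(\epsilon)\ge a_0R,\qquad a_0=\tfrac12\min(1,\sqrt w).$$
With $a=a_0/(1+w)$, it follows that $\|q-z-a\rho\bar e\|^2\le R^2-aa_0\rho R$. The point $z+a\rho\bar e$ is thus closer to $q$ than $z$ is, by at least $aa_0\rho/2$.

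Choose $\zeta=aa_0/5$. Since $z$ was the nearest node, no node was within $2\zeta\rho$ of $z+a\rho\bar e$ when the edge was created.

*Step 4: all radii are below $\rho_1$.* A state sample lies in the set $W$ of Theorem 2 with probability $O(\epsilon^{(d-1)/2})$. So, with probability $1-o(1)$, the solution's first edge is created after iteration $\Lambda^{k_0}\rho_1^{-(d+1)}$, and so are its later edges.

Apply Step 2 at the root with $\rho=\rho_1$. By (7) and Step 3, every edge with $c_z\le r_0/2$ has radius below $\rho_1$. These edges are therefore not shortened, and each ends at the state of its sample. If consecutive ones have radii below $2\rho$, their samples form a $C_1\rho$-run, where $C_1=4+2\sqrt{1+w}$.

*Step 5: later radii are below $\rho_0$.* Suppose an edge leaves $z$, with $c_z\in[r_0/8,r_0/2]$, and has radius in $[\rho,2\rho)$ for a dyadic $\rho\ge\rho_0$. We claim that some earlier edge meeting the preceding arc of length $\Lambda^2\rho$ has radius at least $2\rho$.

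Otherwise, let $u$ be the first node on that arc. The samples that created $u,\dots,z$ form a $C_1\rho$-run of length at least $\Lambda^2\rho/2$ and waste at most $\epsilon$. By (6), the time between the creation of $u$ and of $z$ is
$$\gtrsim\Lambda^2\rho^{-(d+1)}(\rho/\epsilon)^{1/2},$$
which exceeds $\Lambda^{k_0}\rho^{-(d+1)}$. Step 2 and (7) then put a node within $\zeta\rho+o(\rho)$ of $z+a\rho\bar e$. This contradicts Step 3 and proves the claim.

Now suppose an edge with $c_z\in[r_0/4,r_0/2]$ has radius at least $\rho_0$. Repeated use of the claim gives earlier edges at strictly increasing dyadic scales, all below $\rho_1$. The total distance moved backward is $O(\Lambda^2\rho_1)=o(1)$, so the claim never ceases to apply. This is impossible, because there are finitely many scales.

All edges with $c_z\in[r_0/4,r_0/2]$ thus have radius below $\rho_0$. Their samples form a $C_1\rho_0$-run of length at least $r_0/8$ and waste at most $\epsilon$. By (6), it takes
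$$\gtrsim\rho_0^{-(d+2)}\epsilon^{-(d-1)/2}\asymp\epsilon^{-3(d+1)/2}\Lambda^{-(2k_0+1)(d+2)}$$
iterations. ∎

### F. Convergence rate with a negative floor

The proof of Theorem 2 used $c\ge0$ to shrink the root's Voronoi cell. Without that restriction, its conclusion can fail.

**Theorem 4.** Let $F=X$ and let $G$ be a ball. With steering and any negative floor, $E[T(\epsilon)]=O(\epsilon^{-(d+1)/2})$.

*Proof.* Let $C^*e$ be the point of $G$ nearest to $0$. Fix $m\ge1$ so large that $t=C^*/(m+1)$ satisfies $2t(1+1/w)\le b$ and $4Mt\le\eta/2$. Use $h=2t$ and $\lambda=\sqrt\epsilon$ throughout. No window is then clipped.

Let $A_0=\{0\}$, and for $1\le i\le m$ let $A_i$ be the $\lambda$-neighborhood of $\{se:|s-it|\le t/4\}$. In expected time $O(\epsilon^{-d/2})$, Lemma 2 gives a node $z$ with state in $A_m$ and $e$-slack $O(\epsilon)$.

Next place $J\asymp\epsilon^{-1/2}$ balls of radius $\lambda$ at points $s_je$, with $s_j\in[C^*-t/2,\,C^*-t/4]$ spaced $H\lambda$ apart for a large constant $H$. By Lemma 1 applied to $z$, a given ball receives a node of slack $O(\epsilon)$ with probability $\gtrsim\epsilon^{(d+1)/2}$ per iteration. While fewer than half the balls have one, some new ball receives one with probability $\gtrsim J\epsilon^{(d+1)/2}$. Half of them are therefore filled in expected time $O(\epsilon^{-(d+1)/2})$.

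The set $G_\epsilon=G\cap B(0,C^*+\epsilon)$ has volume $\asymp\epsilon^{(d+1)/2}$ and lies within $O(\lambda)$ of $C^*e$. For $x\in G_\epsilon$, the window of the node in ball $j$ lies within $O(\lambda)$ of $s_j-(C^*-s_j)/w$. For large $H$ these windows are disjoint, so their total length is $\gtrsim1$.

By Lemma 1, a cost sample in any of these windows ensures a solution of cost $C^*+O(\epsilon)$. Each further iteration thus succeeds with probability $\gtrsim\epsilon^{(d+1)/2}$. ∎

Up to a constant, this is the waiting time for the first state sample in $G_\epsilon$, where every $\epsilon$-optimal path must end.

## IV. Implementations and Example Problems

This section applies the theorems to the setting of [1]. No experiments were run.

**Planar benchmarks.** Kink and Bugtrap in [1] are planar shortest-path problems solved with steering. On planar problems meeting Definition 1's polyhedral conditions, the error after $n$ iterations has order $n^{-1/3}$ in probability. The informed floor raises the exponent of $T(\epsilon)$ from 3 to between 4.5 and 5. Without obstacles and with a disc as goal, a negative floor lowers it to at most 1.5.

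**Distance metric.** The experiments in [1] find that the best cost weight varies between problems. In the setting of Theorem 2, every fixed $w>0$ gives the same exponent, so the weight affects only the constant.

**Steering versus control sampling.** On polyhedral problems with $d\ge4$ and the standard floor, replacing steering by random controls with uniform durations costs a factor $\Theta(1/\epsilon)$. The cause is a shortage of very short extensions. Drawing durations with density proportional to $t^{\alpha-1}$ makes the factor $O(\epsilon^{-\alpha})$ in every dimension, for any small $\alpha>0$.

## V. Conclusion

For shortest paths with steering, the samples below the reachable cone carry out AO-RRT's parent selection. This gives the exact convergence exponent on polyhedral problems. It also shows that excluding these samples slows the planner by a power of $\epsilon$ on every such problem.

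Some gaps remain. The exponent for the informed floor is determined only to within $1/2$. The bounds for uniform durations do not match in the plane, and no lower bound is proved for smooth obstacles. The gain from negative costs is proved only without obstacles. Finally, Lemma 1 requires the state metric to equal the cost of steering, so systems with drift need a different argument.
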